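# The GRAP-R method on bounded-rank tensors can take a number of iterations exponential in the rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Peng, and Yuan proved that their rank-decreasing method GRAP-R accumulates only at stationary points on the set of tensors of bounded Tucker rank. We show that this guarantee cannot be upgraded to a polynomial iteration bound. Consider $n\times n\times n$ tensors of rank at most $(r,r,r)$, with $r\ge4$, $n\ge r^8$ sufficiently large, and Armijo parameter at most $1/2$. We construct convex quadratics on which GRAP-R, started at zero, needs $n^{\Omega(r)}\varepsilon^{-2}$ iterations to find an $\varepsilon$-stationary point. It can need $n^{\Omega(r)}$ iterations even when the condition number is below $3$ and $\varepsilon$ is of order $r^{-1/2}$. For functions with Lipschitz gradient we prove an upper bound $n^{O(r)}\varepsilon^{-2}$, so the exponent is sharp up to a constant factor. For matrices, the same method satisfies a dimension-free bound $r^{O(1)}\varepsilon^{-2}$.

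**Key words.** Low-rank optimization, Tucker decomposition, rank decrease, iteration complexity, lower bounds

## 1. Introduction

We study the number of iterations needed to find an approximate stationary point of

$$
\min f(\mathcal X)\quad\text{s.t.}\quad \mathcal X\in\mathcal M_{\le\mathbf r}:=\{\mathcal X\in\mathbb R^{n_1\times\cdots\times n_d}:\operatorname{rank}X_{(k)}\le r_k,\ k\in[d]\},\tag{1.1}
$$

where $d\ge2$ and $X_{(k)}$ is the mode-$k$ unfolding. Let $\gamma(\mathcal X)$ be the norm of a metric projection of $-\nabla f(\mathcal X)$ onto the tangent cone of $\mathcal M_{\le\mathbf r}$ at $\mathcal X$. The stationary points are the zeros of $\gamma$. For a sequence of iterates, put

$$
T_\varepsilon:=\min\{t:\gamma(\mathcal X^{(t)})\le\varepsilon\}.
$$

**Related work and motivation.** For matrices, Schneider and Uschmajew [14] analyzed line searches along tangent directions, both with and without a retraction. Levin, Kileel, and Boumal [8] showed that the first kind can converge to a non-stationary point of deficient rank. Olikier, Gallivan, and Absil [11] removed this failure by also searching from truncations of the iterate, which gives the method P²GDR. A retraction-free counterpart appears in [9]. Projected gradient methods also accumulate at stationary points [7, 13], but they need the metric projection onto the feasible set, which has no closed form for tensors.

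Gao, Peng, and Yuan [4] treated tensors by combining rank decrease with an approximate projection onto the tangent cone. They obtained GRAP-R and its retraction-free variant rfGRAP-R. Their theorems concern accumulation points and give no rate. They attribute the cost of GRAP-R at large ranks to the number of candidates examined in each iteration.

Bounds of order $\varepsilon^{-2}$ are known for retraction-free matrix methods [10, 12]. They are also known for Riemannian gradient descent under a uniform smoothness condition on the pullbacks [1], which can fail near rank-deficient points. We know of no iteration bound for GRAP-R or P²GDR. The stepsize estimates in [4, 11] deteriorate with the smallest nonzero singular value, and the question is how well rank decrease compensates for this.

Our lower bound follows the tradition of slow examples for a specified method. Cartis, Gould, and Toint [2] showed that steepest descent can need nearly $\varepsilon^{-2}$ iterations. Du et al. [3] showed that gradient descent can spend exponential time near saddle points. In our example, even the first-order measure stays large.

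**Contribution.** Below, $F$ is the initial optimality gap and $\Lambda$ is the smoothness scale of Assumption 2.2. The backtracking parameters are fixed.

1. For third-order tensors and Armijo parameter at most $1/2$, we construct convex quadratics with $\Lambda F\le16$ on which GRAP-R, started at zero, has $T_\varepsilon\ge\kappa^{r+1}\varepsilon^{-2}$. Here $\kappa$ is a constant times $(n/r^7)^{1/4}$ and is assumed sufficiently large. A variant with condition number below $3$ has $T_\varepsilon\ge\kappa^{r-3}/(208r)$ (Theorem 3.5).
2. For every order $d$, we prove $T_\varepsilon\le C^{\,r_1+\cdots+r_d+1}\Lambda F\varepsilon^{-2}$, with $C$ polynomial in $d$ and $n_1\cdots n_d$ (Theorem 4.3). In the setting of item 1, with $r\ge4$ and large $n\ge r^8$, the best constant in front of $\Lambda F\varepsilon^{-2}$ is therefore $n^{\Theta(r)}$ (Corollary 4.4).
3. For matrices, GRAP-R and P²GDR with a fixed initial stepsize satisfy $T_\varepsilon=O(r^{c}\Lambda F\varepsilon^{-2})$, where $c$ depends only on the backtracking parameters (Theorem 5.2).

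For rfGRAP-R on third-order tensors, the constant is $O(n^3)$ (Remark 2.3). The two methods of [4] thus share a convergence theorem but are exponentially far apart in the worst case, and this separation does not occur for matrices.

**Organization.** Section 2 recalls the geometry and the method. Section 3 proves the lower bound. Sections 4 and 5 prove the upper bounds for tensors and matrices. Section 6 concludes.

## 2. Tucker tensor varieties and the GRAP-R method

### 2.1. Notation and geometry

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $N=n_1\cdots n_d$, and $|\mathbf r|=r_1+\cdots+r_d$. The mode product is defined by $(\mathcal X\times_kM)_{(k)}=MX_{(k)}$, and $\operatorname{ten}_{(k)}$ inverts the unfolding. For an orthogonal projector $P$, let $P^\perp=I-P$.

The map $\mathrm P^{\rm HO}_{\le\mathbf r}$, called HOSVD, replaces the mode-$k$ unfolding by its rank-$r_k$ truncated SVD, successively for $k=1,\dots,d$.

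**Lemma 2.1.** *Let $\mathcal Y=\mathrm P^{\rm HO}_{\le\mathbf r}(\mathcal W)$ and $R_k\in\mathbb R^{n_k\times n_k}$. Then $\|\mathcal Y\times_kR_k\|\le\|\mathcal W\times_kR_k\|$. If $\operatorname{rank}(I-R_k)\le r_k$ for all $k$, then $\|\mathcal Y-\mathcal W\|\le\sum_k\|\mathcal W\times_kR_k\|$.*

*Proof.* Every stage, including stage $k$, multiplies the mode-$k$ unfolding on the right by an orthogonal projector. Hence no stage increases $\|\cdot\times_kR_k\|$. If $\mathcal W'$ enters stage $k$, then $(I-R_k)W'_{(k)}$ has rank at most $r_k$. The error of that stage is therefore at most $\|\mathcal W'\times_kR_k\|\le\|\mathcal W\times_kR_k\|$. ∎

Let $\mathcal X\in\mathcal M_{\le\mathbf r}$. Denote by $P_k$ and $\Pi_k$ the orthogonal projectors onto the column and row spaces of $X_{(k)}$. Mode $k$ is *full* if $\operatorname{rank}X_{(k)}=r_k$. Choose orthogonal projectors $Q_k$ of rank $r_k$ with $Q_kP_k=P_k$, and map a tensor $\mathcal A$ to

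$$
\mathcal V=\mathcal A\times_{k=1}^dQ_k+\sum_{k=1}^d\operatorname{ten}_{(k)}\big(Q_k^\perp A_{(k)}\Pi_k\big).\tag{2.1}
$$

The $k$th term of the sum is fixed by $\times_jP_j$ for $j\ne k$. Thus the $d+1$ terms are mutually orthogonal, (2.1) is an orthogonal projection, and

$$
\langle\mathcal A,\mathcal V\rangle=\|\mathcal V\|^2,\qquad Q_k^\perp V_{(k)}=Q_k^\perp V_{(k)}\Pi_k.\tag{2.2}
$$

By [5, Theorem 1], the tangent cone at $\mathcal X$ is the union of the ranges of these projections over all choices of $Q_1,\dots,Q_d$.

### 2.2. Approximate projection

The approximate projection of [4, (3.2) and Lemma 3.2] is (2.1) with the following choice, which we call the *SVD rule*. Set $Q_k=P_k$ in the full modes, and let $\mathcal B$ be $\mathcal A$ multiplied by these projectors. Visit the other modes in increasing order. In mode $k$, choose $Q_k$ whose range also contains $r_k-\operatorname{rank}X_{(k)}$ leading left singular vectors of $B_{(k)}$, and replace $\mathcal B$ by $\mathcal B\times_kQ_k$.

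For a set $J$ of full modes, define

$$
h_J(\mathcal X,\mathcal A)^2:=\|\mathcal A\times_{k\in J}P_k\|^2+\sum_{k\in J}\|P_k^\perp A_{(k)}\Pi_k\|^2 .
$$

The number $h_J$ is the norm of the projection of $\mathcal A$ onto a subspace. This subspace contains the tangent cone and grows when $J$ shrinks. Each step of the SVD rule keeps at least a fraction $1/n_k$ of $\|\mathcal B\|^2$. Hence, for $\mathcal A=-\nabla f(\mathcal X)$,

$$
\gamma(\mathcal X)\le h_J(\mathcal X,\mathcal A)\le\|\mathcal A\|,\qquad\text{and}\qquad\|\mathcal V\|^2\ge\frac{h_J(\mathcal X,\mathcal A)^2}{N}\ \text{ if $J$ contains all full modes.}\tag{2.3}
$$

### 2.3. Algorithm

GRAP-R [4, Algorithm 4.1] has a threshold $\Delta>0$, an initial stepsize $\bar s>0$, and backtracking parameters $a,\rho\in(0,1)$. One iteration from $\mathcal X$ is as follows.

1. Form the *candidates* $\mathcal X'=\mathrm P^{\rm HO}_{\le\underline{\mathbf r}}(\mathcal X)$. Here each $\underline r_k$ ranges from the number of singular values of $X_{(k)}$ exceeding $\Delta$ up to $\operatorname{rank}X_{(k)}$.
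2. At each candidate, compute the approximate projection $\mathcal V$ of $-\nabla f(\mathcal X')$. Return $\mathcal Y=\mathrm P^{\rm HO}_{\le\mathbf r}(\mathcal X'+s\mathcal V)$ for the first $s\in\{\bar s,\rho\bar s,\rho^2\bar s,\dots\}$ such that
$$
f(\mathcal X')-f(\mathcal Y)\ge as\|\mathcal V\|^2.\tag{2.4}
$$
3. Move to a returned point with the least value of $f$.

We assume exact arithmetic. Our results hold however ties and free choices are resolved. If (2.4) holds on an interval $(0,s^*]$ with $s^*\le\bar s$, the returned point satisfies

$$
f(\mathcal X')-f(\mathcal Y)\ge a\rho s^*\|\mathcal V\|^2.\tag{2.5}
$$

**Assumption 2.2.** The gradient is $L$-Lipschitz, $F:=f(\mathcal X^{(0)})-\inf_{\mathcal M_{\le\mathbf r}}f$ is finite, and $\|\nabla f\|\le\Gamma$ on $\{\mathcal X\in\mathcal M_{\le\mathbf r}:f(\mathcal X)\le f(\mathcal X^{(0)})\}$. We set

$$
\Lambda:=\max\{L,\ 1/\bar s,\ \Gamma/\Delta\}.
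$$

*Remark 2.3.* One of the line searches of rfGRAP-R starts at the iterate itself and follows a feasible straight line. Its direction $\hat{\mathcal V}$ is the largest in norm among $\mathcal A\times_{k=1}^dQ_k$ and the tensors $\operatorname{ten}_{(k)}(P_k^\perp A_{(k)}\Pi_k)$. By (2.3), $\langle\mathcal A,\hat{\mathcal V}\rangle=\|\hat{\mathcal V}\|^2\ge\gamma^2/((d+1)N)$; compare [4, Proposition 3.4]. Under Assumption 2.2, the Armijo condition holds for $s\le(1-a)/\Lambda$. Summing (2.5) shows that rfGRAP-R satisfies

$$
T_\varepsilon\le\frac{(d+1)N}{a(1-a)\rho}\,\frac{\Lambda F}{\varepsilon^2}.
$$

## 3. An exponential lower bound

In this section $d=3$, $n_1=n_2=n_3=n$, $\mathbf r=(r,r,r)$, and $a\le1/2$. We take $\bar s=\Delta=1$. Other values follow by using $\Delta^2\bar s^{-1}f(\cdot/\Delta)$ and the tolerance $\Delta\varepsilon/\bar s$. This rescales the iterates by $\Delta$ and preserves $\Lambda F/\varepsilon^2$.

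The example has three ingredients.

- The iterate has geometrically decreasing singular values. At each scale, the curvature of the retraction limits the gain of a line search to less than the cost of truncating the smaller scales.
- The gradient has slices of large norm but small entries. The SVD rule selects them and misses the good directions.
- The deepest truncation gives a successful line search, but that search rebuilds the discarded part of the iterate. The net progress is exponentially small, and the situation repeats.

### 3.1. Construction

Assume that

$$
r\ge4,\quad\kappa\ge2,\quad\kappa^{r-3}\ge52r,\quad n\ge3\cdot10^8r^7\kappa^4,\quad0<\varepsilon\le\frac1{8\sqrt r}.\tag{3.1}
$$

Set

$$
\ell=r-3,\quad\beta=10^4r^3\kappa^2,\quad m=\lceil2\beta^2\rceil,\quad\eta=\varepsilon/\beta,\quad\omega=13r\kappa^{-\ell}\le\tfrac14 .
$$

Let $\sigma_i=13r\eta\kappa^{1-i}$ for $i\in[\ell]$, and $\sigma_{\ell+1}=0$. Fix numbers $3\ge\nu_1>\dots>\nu_{\ell+1}\ge5/2$.

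Since $n\ge3r\beta^2\ge r(m+3)$, there is an orthonormal family in $\mathbb R^n$ consisting of the groups

$$
\{e_0\},\qquad\{e_1,e_2\},\qquad\{u_i,v_i\}\ \ (i\in[\ell]),\qquad\{w_i,w_{i1},\dots,w_{im}\}\ \ (i\in[\ell+1]).
$$

Write $u^3=u\otimes u\otimes u$, and define

$$
\begin{aligned}
&\mathcal E_0=e_0^3,\qquad\mathcal E_1=e_1^3,\qquad\mathcal E_2=e_2\otimes e_1\otimes e_1,\qquad\mathcal S=\sum_{i=1}^\ell\sigma_iu_i^3,\\
&\mathcal T_i=v_i\otimes u_i\otimes u_i+u_i\otimes v_i\otimes u_i+u_i\otimes u_i\otimes v_i,\\
&\mathcal H=\eta\sum_{i=1}^{\ell}\big(2u_i^3+\mathcal T_i-\beta v_i^3\big)+\eta\sum_{i=1}^{\ell+1}\Big(\nu_iw_i^3+\sum_{l=1}^mw_i\otimes w_{il}\otimes w_{il}\Big).
\end{aligned}
$$

These tensors are block diagonal, with one block for each group. The singular values of their unfoldings can therefore be computed block by block.

Let $c_j=2\eta\sum_{i>j}\sigma_i$. Since $\sum_i\sigma_i\le26r\eta<10^{-3}$, we have

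$$
0\le c_j\le\eta,\qquad c_0=\langle\mathcal H,\mathcal S\rangle\ge\eta^2,\qquad\|\mathcal H\|^2\le r\eta^2(3\beta^2+17)\le4r\varepsilon^2\le\tfrac1{16}.\tag{3.2}
$$

Decompose a tensor as $\mathcal Z=z_0\mathcal E_0+z_1\mathcal E_1+z_2\mathcal E_2+\mathcal Z^\circ$, with $\mathcal Z^\circ$ orthogonal to $\mathcal E_0,\mathcal E_1,\mathcal E_2$. For parameters $\mu\in(0,2)$ and $b\in(0,\eta]$, put

$$
\varphi(z)=\tfrac\mu2z^2-bz,\qquad g(z)=-\varphi'(z)=b-\mu z .
$$

The objective is

$$
f(\mathcal Z)=\tfrac12(z_1-2)^2+\varphi(z_2)+\tfrac{1+c_0}2(z_0-1)^2+\tfrac12\|\mathcal Z^\circ-\mathcal S\|^2-z_0\langle\mathcal H,\mathcal Z^\circ-\mathcal S\rangle,\tag{3.3}
$$

and its anti-gradient is

$$
\begin{aligned}
-\nabla f(\mathcal Z)={}&(2-z_1)\mathcal E_1+g(z_2)\mathcal E_2+\big((1+c_0)(1-z_0)+\langle\mathcal H,\mathcal Z^\circ-\mathcal S\rangle\big)\mathcal E_0\\&+\mathcal S-\mathcal Z^\circ+z_0\mathcal H.
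\end{aligned}\tag{3.4}
$$

The Hessian has eigenvalues $1$ and $\mu$ on $\mathcal E_1$ and $\mathcal E_2$. By (3.2), its other eigenvalues lie in $[3/4,3/2]$.

For $z\in\mathbb R$ and $0\le j\le\ell$, define

$$
\mathcal R(z)=(2e_1+ze_2)\otimes e_1\otimes e_1,\qquad\mathcal X_j(z)=\mathcal R(z)+\mathcal E_0+\sum_{i\le j}\sigma_iu_i^3,\qquad\mathcal X(z)=\mathcal X_\ell(z).
$$

The tensor $\mathcal X(z)$ has rank $r-1$ in each mode, and

$$
f(\mathcal X(z))=\varphi(z),\qquad-\nabla f(\mathcal X(z))=g(z)\mathcal E_2+\mathcal H.\tag{3.5}
$$

It is a sum of rank-one terms that are orthogonal in every mode, with weights

$$
\sqrt{4+z^2}>1>\sigma_1>\dots>\sigma_\ell.
$$

Only the first weight exceeds $\Delta$. Truncation to rank $\underline{\mathbf r}$ keeps the $\min_k\underline r_k$ largest terms. Hence the candidates at $\mathcal X(z)$ are exactly $\mathcal R(z),\mathcal X_0(z),\dots,\mathcal X_\ell(z)$.

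### 3.2. Backtracking line search

We first treat the deepest truncation.

**Lemma 3.1.** *The line search from $0$ returns $\mathcal X(b)$. If $|g(z)|\le\eta$, the line search from $\mathcal R(z)$ returns $\mathcal X(z+g(z))$.*

*Proof.* Let $\mathcal R$ be the starting point, take $z=0$ in the first case, and write $g=g(z)$. By (3.4) and $c_0=\langle\mathcal H,\mathcal S\rangle$,

$$
\mathcal A:=-\nabla f(\mathcal R)=\mathcal X(z+g)-\mathcal R .
$$

Each unfolding of $\mathcal A$ has rank at most $r-1$, and the SVD rule selects at least $r-1$ singular vectors in each mode. Thus $\mathcal V=\mathcal A$, and the stepsize $s=1$ gives the feasible point $\mathcal X(z+g)$. Since $f$ is quadratic, (3.5) and (3.2) give

$$
f(\mathcal R)-f(\mathcal R+\mathcal V)=\tfrac12\|\mathcal V\|^2+\tfrac12\langle-\nabla f(\mathcal R+\mathcal V),\mathcal V\rangle=\tfrac12\|\mathcal V\|^2+\tfrac12\big((1-\mu)g^2+c_0\big)\ge\tfrac12\|\mathcal V\|^2 .
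$$

As $a\le1/2$, this stepsize is accepted. ∎

Next we compute the direction at the other candidates.

**Lemma 3.2.** *Let $g=g(z)$ satisfy $|g|\le\eta$, let $0\le j\le\ell$, and put $q=r-j-2\in[\ell+1]$. The search direction at $\mathcal X_j(z)$ is*

$$
\mathcal V_j=g\mathcal E_2-c_j\mathcal E_0+\eta\sum_{i\le j}(2u_i^3+\mathcal T_i)+\eta\sum_{i\le q}\nu_iw_i^3 .
$$

*Proof.* The SVD rule selects $q$ vectors in each mode. By (3.4), it is applied to

$$
\mathcal A=g\mathcal E_2-c_j\mathcal E_0+\sum_{i>j}\sigma_iu_i^3+\mathcal H .
$$

In mode 1, the block of $w_i$ has the single nonzero singular value $\eta(m+\nu_i^2)^{1/2}>\sqrt2\beta\eta$, with left singular vector $w_i$. Every block of another type has norm at most $(\beta+\sqrt7+13r)\eta<\sqrt2\beta\eta$. The leading vectors are therefore $w_1,\dots,w_q$. They are orthogonal to the range of $P_1$, which forces $Q_1=P_1+\sum_{i\le q}w_iw_i^\top$.

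In $\mathcal A\times_1Q_1$, the block of $u_i$ vanishes for $i>j$ and has norm $\sqrt6\eta$ for $i\le j$. The blocks of $e_0$ and $e_1$ have norm at most $\eta$. The block of $w_i$ survives only for $i\le q$. Its mode-2 singular values are $\nu_i\eta$, with vector $w_i$, and $\eta$, repeated $m$ times. Since $\nu_i>\sqrt6$, the rule again selects $w_1,\dots,w_q$.

After multiplication by $Q_2$, these blocks equal $\eta\nu_iw_i^3$, and the other blocks have not grown. The same vectors are thus selected in mode 3.

Now evaluate (2.1). Its first term gives the multiples of $\mathcal E_0$, $u_i^3$, and $w_i^3$ in $\mathcal V_j$, together with $g\mathcal E_2\times_1P_1$. The sum over $k$ gives $g\mathcal E_2\times_1P_1^\perp$ and the three terms of $\eta\mathcal T_i$ for each $i\le j$. ∎

The direction $\mathcal V_j$ is orthogonal to $v_i^3$. However, the retraction creates a positive $v_i^3$ entry, which $f$ penalizes heavily.

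**Lemma 3.3.** *Let $x\ge2y>0$, $\mathcal W=xu_i^3+y\mathcal T_i$, and $\mathcal Y=\mathrm P^{\rm HO}_{\le(1,1,1)}(\mathcal W)$. At each stage of the HOSVD, the first singular value is at least $x$ and the second is at most $y$. Moreover,*

$$
\|\mathcal Y-\mathcal W\|\le2y,\qquad\langle\mathcal Y,v_i^3\rangle\ge\frac{y^3}{6x^2}.
$$

*Proof.* Drop the index $i$. Inductively, the tensor entering stage $k$ is a product of $k-1$ unit vectors and a tensor of order $4-k$. The latter has coefficient $x_k>0$ on $u\otimes\cdots\otimes u$, coefficient $y_k>0$ on each product with exactly one $v$, and no other entries. Initially $(x_1,y_1)=(x,y)$.

In the basis $u,v$, the Gram matrix of the mode-$k$ unfolding is

$$
\begin{pmatrix}x_k^2+(3-k)y_k^2&x_ky_k\\x_ky_k&y_k^2\end{pmatrix}.
$$

Its leading eigenvector is $(\cos\phi_k,\sin\phi_k)$ with $0<\phi_k<\pi/2$. Its leading eigenvalue satisfies

$$
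x_k^2+y_k^2\le\lambda_k\le\|\mathcal W\|^2\le\tfrac74x^2 .
$$

Truncation preserves the stated form, with

$$
x_{k+1}=x_k\cos\phi_k+y_k\sin\phi_k,\qquad y_{k+1}=y_k\cos\phi_k .
$$

The second row of the eigenvalue equation reads

$$
(\lambda_k-y_k^2)\sin\phi_k=x_ky_k\cos\phi_k,\qquad\text{equivalently}\qquad\lambda_k\sin\phi_k=y_kx_{k+1}.
$$

The first form gives $x_k\sin\phi_k\le y_k\cos\phi_k$, and hence $x_{k+1}\cos\phi_k\ge x_k$. Thus $x_k$ and $x_ky_k$ are nondecreasing, while $y_k$ is nonincreasing. The second form then gives $\sin\phi_k\ge xy/\lambda_k\ge4y/(7x)$. Therefore

$$
\langle\mathcal Y,v^3\rangle=x_4\prod_{k=1}^3\sin\phi_k\ge\frac{64}{343}\frac{y^3}{x^2}\ge\frac{y^3}{6x^2}.
$$

At each stage the $u$-row has norm at least $x$ and the $v$-row has norm at most $y$, which proves the singular value bounds. The first two stages each make an error of at most $y$, and the third makes none. ∎

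We can now bound the progress from these candidates for all stepsizes at once.

**Proposition 3.4.** *Let $|g(z)|\le\eta$, $0\le j\le\ell$, and $s\in(0,1]$. Then $\mathcal Y=\mathrm P^{\rm HO}_{\le\mathbf r}(\mathcal X_j(z)+s\mathcal V_j)$ satisfies*

$$
f(\mathcal X(z))-f(\mathcal Y)<\omega\eta^2 .
$$

*Proof.* Put $g=g(z)$, $y=s\eta$, $x_i=\sigma_i+2y$, and $z_0=1-sc_j\in[1/2,1]$. By Lemma 3.2,

$$
\mathcal X_j(z)+s\mathcal V_j=\mathcal R(z+sg)+z_0\mathcal E_0+\sum_{i\le j}(x_iu_i^3+y\mathcal T_i)+y\sum_{i\le q}\nu_iw_i^3 .
$$

There are exactly $2+j+q=r$ nonzero blocks. By Lemma 3.3 and induction over the three stages, each block has one singular value at least $2y$, and all its others are at most $y$. Each stage therefore keeps exactly the leading singular value of each block. The HOSVD replaces $x_iu_i^3+y\mathcal T_i$ by the tensor $\mathcal Y_i$ of Lemma 3.3 and leaves the other blocks unchanged.

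Since $\|2u_i^3+\mathcal T_i\|^2=7$, we have

$$
\langle2u_i^3+\mathcal T_i,\ \mathcal Y_i-\sigma_iu_i^3\rangle\le7y+2\sqrt7\,y\le13y .
$$

Together with $\nu_i^2\le9$ and Lemma 3.3, this gives

$$
\langle\mathcal H,\mathcal Y^\circ-\mathcal S\rangle\le\eta\Big(13(r-2)y-\frac{\beta y^3}{6x_j^2}-2\sigma_{j+1}\Big),
$$

where the middle term is absent for $j=0$. By convexity, $\varphi(z)-\varphi(z+sg)\le sg^2\le\eta y$. Dropping the squared terms outside $\varphi$ in (3.3), we obtain

$$
f(\mathcal X(z))-f(\mathcal Y)\le\eta\Big(13ry-\frac{\beta y^3}{12x_j^2}-\sigma_{j+1}\Big).\tag{3.6}
$$

**Case 1: $j=0$.** The right-hand side is at most $\eta(13r\eta-\sigma_1)=0$.

**Case 2: $j\ge1$.** Let $\tau=y/x_j$ and $\tau_0=(156r/\beta)^{1/2}<1/(8r\kappa)\le1/64$. The first two terms in the parentheses of (3.6) sum to

$$
\psi=13r\,x_j\,\tau\,(1-\tau^2/\tau_0^2).
$$

If $\tau\ge\tau_0$, then $\psi\le0$. Otherwise $x_j=\sigma_j/(1-2\tau)\le\frac{32}{31}\sigma_j$ and $\tau(1-\tau^2/\tau_0^2)\le\frac25\tau_0$. In both situations,

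$$
\psi\le13\cdot\frac{32}{31}\cdot\frac25\cdot\frac18\cdot\frac{\sigma_j}\kappa<\frac{\sigma_j}{\kappa}.
$$

For $j<\ell$ we have $\sigma_j/\kappa=\sigma_{j+1}$, so the right-hand side of (3.6) is negative. For $j=\ell$ it is less than $\eta\sigma_\ell/\kappa=\omega\eta^2$. ∎

### 3.3. Number of iterations

**Theorem 3.5.** *Assume (3.1). Run GRAP-R on $n\times n\times n$ tensors with $\mathbf r=(r,r,r)$, $\mathcal X^{(0)}=0$, $\bar s=\Delta=1$, $a\in(0,1/2]$, and $\rho\in(0,1)$.*

*(i) There is a quadratic $f$ with Hessian spectrum in $(0,2]$ for which $T_\varepsilon\ge\kappa^{r+1}\varepsilon^{-2}$.*

*(ii) There is a quadratic $f$ with Hessian spectrum in $[3/4,2]$ for which $T_\varepsilon\ge\kappa^{r-3}/(208r)$.*

*Both functions have compact sublevel sets and satisfy Assumption 2.2 with $F\le4$ and $\Lambda=4$.*

*Proof.* Use (3.3). Let $z^{(0)}=0$ and $z^{(t+1)}=z^{(t)}+g_t$, where $g_t=g(z^{(t)})=(1-\mu)^tb$. Then $|g_t|\le\eta$ and

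$$
\varphi(z^{(t)})-\varphi(z^{(t+1)})=(1-\mu/2)g_t^2 .
$$

By Lemma 3.1, $\mathcal X^{(1)}=\mathcal X(z^{(1)})$. Suppose that $\mathcal X^{(t)}=\mathcal X(z^{(t)})$ and

$$
(1-\mu/2)g_t^2\ge\omega\eta^2.\tag{3.7}
$$

The search from $\mathcal R(z^{(t)})$ returns $\mathcal X(z^{(t+1)})$. By Proposition 3.4, every other candidate returns a strictly worse point. Hence $\mathcal X^{(t+1)}=\mathcal X(z^{(t+1)})$.

None of these iterates is $\varepsilon$-stationary. Indeed, $\gamma(0)\ge\langle-\nabla f(0),\mathcal E_1\rangle=2$. The line through $\mathcal X(z)$ with direction $2u_1^3-\beta v_1^3$ is feasible, so (3.5) gives

$$
\gamma(\mathcal X(z))\ge\eta\sqrt{4+\beta^2}>\varepsilon .
$$

Consequently, $T_\varepsilon>t^*$ whenever (3.7) holds for all integers $0\le t\le t^*$.

For (i), take $b=2\sqrt\omega\,\eta$, $\mu=b^2$, and $t^*=1/(4\mu)$. For $t\le t^*$, Bernoulli's inequality gives $g_t^2\ge b^2/2$. Thus $(1-\mu/2)g_t^2\ge b^2/4=\omega\eta^2$. Moreover,

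$$
t^*=\frac{\beta^2\kappa^{\ell}}{208r\,\varepsilon^2}\ge\frac{\kappa^{r+1}}{\varepsilon^2}.
$$

For (ii), take $b=\eta$, $\mu=2-4\omega\in[1,2)$, and $t^*=1/(16\omega)=\kappa^{r-3}/(208r)$. For $t\le t^*$ we have $g_t^2\ge(1-8\omega t)\eta^2\ge\eta^2/2$. Since $1-\mu/2=2\omega$, (3.7) holds.

The spectral claims follow from the description of the Hessian after (3.4). Since $-\nabla f(0)=\mathcal X(b)$, the gap to the unconstrained minimum is

$$
\tfrac12\big\langle\mathcal X(b),(\nabla^2f)^{-1}\mathcal X(b)\big\rangle\le2+\frac{b^2}{2\mu}+\tfrac23(1+\|\mathcal S\|^2)\le4 .
$$

We may take $L=2$. The inequality $\|\nabla f\|^2\le2L(f-\inf f)$ then allows $\Gamma=4$, so $\Lambda=4$. ∎

For example, take $r=\lfloor n^{1/8}\rfloor$, $\varepsilon=1/(8\sqrt r)$, and the largest admissible $\kappa$. On the well-conditioned function in (ii), GRAP-R needs $\exp(\Omega(n^{1/8}\log n))$ iterations. By Remark 2.3, rfGRAP-R needs $O(rn^3)$ iterations on the same function.

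*Remark 3.6.* The example does not depend on several details of the implementation.

- Exact minimization over $s\in[0,1]$ produces the same iterates. Proposition 3.4 covers every stepsize, and in Lemma 3.1 the function decreases along the whole feasible segment.
- The computed direction at $\mathcal X(z^{(t)})$ has norm greater than $\eta=\varepsilon/\beta\ge\varepsilon/\sqrt n$. A stopping test on this norm with tolerance $\eta$ is delayed just as long.
- The analysis in [4, Proposition 4.3] uses $\bar s\le\min\{1,1/\gamma\}$. After rescaling to $\bar s=1$ and $\Delta\le1/4$, the gradient has norm below $1$ at every candidate above, so this restriction is met.

## 4. An upper bound for tensors

The proof of [4, Proposition 4.4] truncates the iterate to the rank of a fixed nearby point. To obtain a uniform decrease, we instead choose the truncation from a gap in the singular values. Assumption 2.2 is in force throughout this section and the next.

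### 4.1. Retraction error

Bounds of the type (4.1) appear in [11, §4] and [4, Lemma 4.1]. We also need (4.2), which involves the singular values of one mode only.

**Lemma 4.1.** *Let $\mathcal X\in\mathcal M_{\le\mathbf r}$, and suppose that all nonzero singular values of its unfoldings are at least $\theta>0$. Let $\mathcal V$ have the form (2.1), and put $\mathcal E=\mathrm P^{\rm HO}_{\le\mathbf r}(\mathcal X+\mathcal V)-\mathcal X-\mathcal V$. Then*

$$
\|\mathcal E\|\le d\min\{\|\mathcal V\|,\ \|\mathcal V\|^2/\theta\},\tag{4.1}
$$

*and, for every full mode $k$,*

$$
\|\mathcal E\times_kP_k^\perp\|\le2d\,\|\mathcal V\|^2/\sigma_{r_k}(X_{(k)}).\tag{4.2}
$$

*Proof.* Lemma 2.1 with $R_k=P_k^\perp$ gives $\|\mathcal E\|\le d\|\mathcal V\|$. Next, let

$$
M_k=Q_k^\perp V_{(k)}X_{(k)}^\dagger,\qquad R_k=Q_k^\perp-M_k .
$$

Then $I-R_k=(I+M_k)Q_k$ has rank at most $r_k$. By (2.2),

$$
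R_k(X_{(k)}+V_{(k)})=-M_kV_{(k)}.
$$

Since $\|M_k\|\le\|\mathcal V\|/\theta$, Lemma 2.1 gives the other bound in (4.1). It also gives $\|\mathcal E\times_kR_k\|\le2\|M_k\|\|\mathcal V\|$.

In a full mode, $P_k^\perp=R_k+M_k$ and $\|M_k\|\le\|\mathcal V\|/\sigma_{r_k}(X_{(k)})$. Thus $\|\mathcal E\times_kP_k^\perp\|\le(2+d)\|M_k\|\|\mathcal V\|$, which implies (4.2). ∎

### 4.2. Number of iterations

Put

$$
\zeta=\frac{a(1-a)\rho}{84d^2N},\qquad C=\frac{|\mathbf r|}{\zeta}.
$$

**Proposition 4.2.** *An iteration of GRAP-R from an iterate $\mathcal X$ decreases $f$ by at least $\gamma(\mathcal X)^2/(\Lambda C^{|\mathbf r|+1})$.*

*Proof.* The iterate is one of its own candidates, so $f$ never increases. We may therefore assume $\gamma(\mathcal X)>0$, and $\mathcal A=-\nabla f(\mathcal X)$ satisfies $\|\mathcal A\|\le\Gamma$.

**Step 1: choice of a scale.** Let

$$
\tau_k=\sigma_{r_k}(X_{(k)}),\qquad J(\theta)=\{k:\tau_k>\theta\},\qquad h(\theta)=h_{J(\theta)}(\mathcal X,\mathcal A).
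$$

The function $h$ is nondecreasing, with values in $[\gamma(\mathcal X),\Gamma]$. For $i=0,\dots,|\mathbf r|$, define

$$
K_i=\Lambda C^i,\qquad\theta_i=\sup\{\theta>0:h(\theta)\ge K_i\theta\}\in(0,\Delta].
$$

Monotonicity gives $h(\theta_i)=K_i\theta_i$. Since $\theta_{i+1}\le\theta_i$, it follows that $\theta_{i+1}\le\theta_i/C$. The $|\mathbf r|+1$ intervals $(\theta_i/C,\theta_i]$ are thus disjoint. One of them contains no singular value of any unfolding of $\mathcal X$.

Fix such an $i$, and write $\theta=\theta_i$, $K=K_i$, $J=J(\theta)$, and $H=h(\theta)=K\theta$. By the definition of $\theta$,

$$
\|\mathcal A\times_{j\in J(\tau_k)}P_j\|\le h(\tau_k)\le K\tau_k\qquad(k\in J).\tag{4.3}
$$

**Step 2: the candidate.** Let $\underline r_k$ be the number of singular values of $X_{(k)}$ exceeding $\theta$. Since $\theta\le\Delta$, the tensor $\mathcal X'=\mathrm P^{\rm HO}_{\le\underline{\mathbf r}}(\mathcal X)$ is a candidate. Primes will denote quantities at $\mathcal X'$.

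Apply Lemma 2.1 with $R_k$ projecting onto the trailing left singular vectors of $X_{(k)}$. This gives

$$
\delta:=\|\mathcal X-\mathcal X'\|\le|\mathbf r|\theta/C=\zeta\theta,\qquad\|\mathcal A-\mathcal A'\|\le L\delta\le\zeta H .
$$

By Weyl's inequality, $\mathcal X'$ has rank $\underline{\mathbf r}$, and its nonzero singular values are at least $\theta/2$. Its full modes are exactly those in $J$, and $\tau_k'\ge\tau_k/2$ for $k\in J$.

Lemma 2.1 with $R_k=P_k^\perp$ shows that the column spaces of $\mathcal X'$ lie in those of $\mathcal X$. Hence $P_k'=P_k$ for $k\in J$. Also, $\mathcal X'-\mathcal X$ is fixed by every $\times_kP_k$, so

$$
f(\mathcal X')-f(\mathcal X)\le H\delta+\tfrac L2\delta^2\le2\zeta H^2/K.\tag{4.4}
$$

**Step 3: the direction.** For $k\in J$, the projectors $\Pi_k$ and $\Pi_k'$ have equal rank. Therefore

$$
\|\Pi_k-\Pi'_k\|_2=\|\Pi_k(I-\Pi_k')\|_2=\|X_{(k)}^\dagger(X_{(k)}-X'_{(k)})(I-\Pi'_k)\|_2\le\delta/\tau_k .
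$$

Both row spaces lie in the tensor product of the ranges of $P_j$, $j\ne k$. By (4.3),

$$
\|A_{(k)}(\Pi_k-\Pi_k')\|\le\|\mathcal A\times_{j\ne k}P_j\|\,\delta/\tau_k\le K\delta\le\zeta H .
$$

It follows that $h_J(\mathcal X',\mathcal A')\ge H-(d+1)\zeta H\ge H/2$. By (2.3), the search direction satisfies $\|\mathcal V'\|^2\ge H^2/(4N)$.

**Step 4: the line search.** Let $\mathcal Y=\mathrm P^{\rm HO}_{\le\mathbf r}(\mathcal X'+s\mathcal V')$ and $\mathcal E=\mathcal Y-\mathcal X'-s\mathcal V'$. List $J$ as $k_1,\dots,k_p$ in nondecreasing order of $\tau_k$. Then

$$
\mathcal A=\mathcal A\times_{k\in J}P_k+\sum_{i=1}^p\mathcal A\times_{k_i}P_{k_i}^\perp\times_{l>i}P_{k_l}.
$$

The first term has norm at most $K\theta$. By (4.3), the $i$th term of the sum has norm at most $K\tau_{k_i}$. Apply Lemma 4.1 at $\mathcal X'$, using (4.1) for the first term and for $\mathcal A'-\mathcal A$, and (4.2) for the others. This yields

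$$
|\langle\mathcal A',\mathcal E\rangle|\le(2d+d+4d^2)Ks^2\|\mathcal V'\|^2 .
$$

Moreover, $\|\mathcal Y-\mathcal X'\|\le(d+1)s\|\mathcal V'\|$ and $L\le K$. Hence

$$
f(\mathcal X')-f(\mathcal Y)\ge s\|\mathcal V'\|^2-|\langle\mathcal A',\mathcal E\rangle|-\tfrac L2\|\mathcal Y-\mathcal X'\|^2\ge s\|\mathcal V'\|^2(1-7d^2Ks).
$$

Thus (2.5) applies with $s^*=(1-a)/(7d^2K)\le\bar s$. The line search gains at least

$$
\frac{a\rho(1-a)}{7d^2K}\cdot\frac{H^2}{4N}=\frac{3\zeta H^2}{K}.
$$

Subtracting (4.4) leaves $\zeta H^2/K\ge\gamma(\mathcal X)^2/(\Lambda C^{|\mathbf r|+1})$. The next iterate is at least as good as this point. ∎

Summing the decrease over the iterations with $\gamma>\varepsilon$ proves the following.

**Theorem 4.3.** *Under Assumption 2.2, GRAP-R satisfies*

$$
T_\varepsilon\le\Big(\frac{84\,d^2\,|\mathbf r|\,N}{a(1-a)\rho}\Big)^{|\mathbf r|+1}\frac{\Lambda F}{\varepsilon^2}.
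$$

**Corollary 4.4.** *Fix $a\in(0,1/2]$ and $\rho\in(0,1)$. Let $K(n,r)$ be the least constant such that $T_\varepsilon\le K(n,r)\Lambda F\varepsilon^{-2}$ for all $\varepsilon>0$ and all runs of GRAP-R on $n\times n\times n$ tensors of rank at most $(r,r,r)$ that satisfy Assumption 2.2. There is $n_0=n_0(a,\rho)$ such that*

$$
n^{r/33}\le K(n,r)\le n^{13r}\qquad\text{for }r\ge4,\ \ n\ge\max\{n_0,r^8\}.
$$

*Proof.* Take $\kappa=(n/(3\cdot10^8r^7))^{1/4}\ge n^{1/32}/132$. For large $n_0$, we have $\kappa\ge\max\{208,n^{1/33}\}$, so (3.1) holds for small $\varepsilon$. Theorem 3.5(i) gives $K(n,r)\ge\kappa^{r+1}/16\ge n^{r/33}$.

For large $n_0$, the base in Theorem 4.3 is at most $n^4$. Finally, $4(3r+1)\le13r$. ∎

## 5. A polynomial bound for matrices

Now let $d=2$ and $\mathbf r=(r,r)$, so that the HOSVD is a truncated SVD. We allow the direction to be either the approximate projection or a metric projection onto the tangent cone. Both have the form (2.1). The second choice gives P²GDR [11] with a fixed initial stepsize.

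For an iterate $X$, put $\tau_i=\sigma_{r+1-i}(X)$ for $i\in[r]$, with $\tau_0=0$ and $\tau_i=\infty$ for $i>r$. For $r-\operatorname{rank}X\le q\le r$, let $X_q$ be the truncation of $X$ to rank $r-q$. It is a candidate if $\tau_q\le\Delta$.

The direction $V$ at $X_q$ and the anti-gradient $A=-\nabla f(X_q)$ satisfy

$$
\|V\|^2\ge\sum_{i\le q}\sigma_i(A)^2.\tag{5.1}
$$

For the SVD rule, this follows from

$$
\|Q_1AQ_2\|^2\ge\sum_{i\le q}\sigma_i(Q_1A)^2=\sum_{i\le q}\sigma_i(A)^2 .
$$

A metric projection has at least the same norm. Lemma 3.2 shows that (5.1) has no analogue for the unfoldings of a third-order tensor.

### 5.1. Backtracking line search

Spare rank reduces the error of a truncation, an idea also used for hard thresholding in [6]. Here it lets the line search ignore a number of small singular values proportional to $q$. Put

$$
\xi=(1-a)/3,\qquad q^+=q+\lfloor\xi^2q\rfloor+1 .
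$$

**Lemma 5.1.** *At $X_q$, condition (2.4) holds for every $s\in(0,\xi/(2\Lambda)]$ such that*

$$
s\|A\|_2\le\xi\tau_1\quad\text{if }q=0,\qquad\qquad s\|V\|\le\xi^2\sqrt q\,\tau_{q^+}\quad\text{if }q\ge1 .
$$

*Proof.* Let $p=\lfloor\xi^2q\rfloor$ and $W=X_q+sV$. Let $Y$ be the rank-$r$ truncation of $W$, and put $E=W-Y$.

Obtain $X'$ from $X_q$ by removing its $p$ smallest nonzero singular values, or all of them if there are fewer. Let $\Pi$ and $\Pi'$ be the row-space projectors of $X_q$ and $X'$, and put $M=sQ_1^\perp V(X')^\dagger$. By (2.2),

$$
W=(I+M)Q_1W+sQ_1^\perp V(\Pi-\Pi')-sMV .
$$

The first two terms have total rank at most $r+p$. The last has nuclear norm at most $s\|M\|\|V\|$. Hence

$$
\sum_{i>p}\sigma_i(E)\le s^2\|V\|^2/\tau_{q^+}.\tag{5.2}
$$

If $q=0$, this gives $|\langle A,E\rangle|\le\xi s\|V\|^2$.

If $q\ge1$, then $p+1\le q$. Since $X_q$ has rank $r-q$, Weyl's inequality gives

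$$
\sigma_1(E)\le s\sigma_{q+1}(V)\le s\|V\|/\sqrt q .
$$

By von Neumann's trace inequality, (5.1), and (5.2),

$$
\begin{aligned}
|\langle A,E\rangle|&\le\sigma_1(E)\sum_{i\le p}\sigma_i(A)+\sigma_{p+1}(A)\sum_{i>p}\sigma_i(E)\\
&\le s\|V\|^2\Big(\sqrt{p/q}+\frac{s\|V\|}{\sqrt{p+1}\,\tau_{q^+}}\Big)\le2\xi s\|V\|^2 .
\end{aligned}
$$

In both cases $\|Y-X_q\|\le2s\|V\|$. Therefore

$$
f(X_q)-f(Y)\ge s\|V\|^2(1-2\xi-2Ls)\ge as\|V\|^2 .\qquad∎
$$

### 5.2. Number of iterations

By Lemma 5.1, it suffices to find a gap among $O(\log r)$ singular values.

**Theorem 5.2.** *Let $d=2$, $\mathbf r=(r,r)$, $D=4/(a\rho\xi^2)$, and $c=\frac32+\log D/\log(1+\xi^2)$. Under Assumption 2.2, GRAP-R and P²GDR with a fixed initial stepsize satisfy*

$$
T_\varepsilon\le4D^2\,r^{c}\,\frac{\Lambda F}{\varepsilon^2}.
$$

*Proof.* Let $X$ be an iterate with $\gamma=\gamma(X)>0$, and put $H=\|\nabla f(X)\|_2$. Tangent vectors have rank at most $2r$, so $\gamma^2\le2rH^2$.

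Define $q_0=r-\operatorname{rank}X$ and $q_{j+1}=q_j^+$. Then $q_1\ge1$ and $q_{j+1}>(1+\xi^2)q_j$. The number $k$ of indices $j\ge1$ with $q_j\le r$ therefore satisfies

$$
k\le1+\log r/\log(1+\xi^2).
$$

Among the $k+1$ values $\theta=H/(2\Lambda\sqrt rD^i)$, $0\le i\le k$, choose one for which $(\theta/D,\theta]$ contains no $\tau_{q_j}$. The sequence $\tau_{q_j}$ starts at $0$ and reaches $\infty$. Hence some $q=q_j\le r$ satisfies

$$
\tau_q\le\theta/D,\qquad\tau_{q^+}>\theta .
$$

Since $\theta\le\Delta$, the matrix $X_q$ is a candidate.

**Case 1: $q=0$.** Here $X_q=X$ has rank $r$, so $\|V\|=\gamma$. Lemma 5.1 allows $s^*=\xi\theta/H$ in (2.5). The decrease is at least $a\rho\xi\gamma^2/(2\Lambda\sqrt rD^k)$.

**Case 2: $q\ge1$.** Let $\delta=\|X-X_q\|\le\sqrt q\,\theta/D$. We have $L\delta\le\Lambda\sqrt q\,\theta\le H/2$. By (5.1),

$$
\|V\|\ge\|A\|_2\ge H/2\ge\Lambda\sqrt q\,\theta .
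$$

Lemma 5.1 therefore allows $s^*=\xi^2\sqrt q\,\theta/\|V\|$. By (2.5), the line search gains at least $4\sqrt q\,\theta\|V\|/D$.

The matrix $X-X_q$ has rank at most $q$. By (5.1), the truncation costs

$$
f(X_q)-f(X)\le\langle A,X-X_q\rangle+\tfrac L2\delta^2\le2\delta\|V\|\le2\sqrt q\,\theta\|V\|/D .
$$

The net decrease is at least $\theta H/D$.

In both cases, $f$ decreases by at least

$$
\frac{\gamma^2}{4\Lambda r^{3/2}D^{k+1}}\ge\frac{\gamma^2}{4D^2r^c\Lambda}.
$$

Summing over the iterations proves the theorem. ∎

## 6. Conclusion and perspectives

GRAP-R has an $\varepsilon^{-2}$ iteration bound, but for third-order tensors, in the range of Corollary 4.4, its constant is $n^{\Theta(r)}$. For matrices the constant is polynomial in the rank. The slow example has only $r-1$ distinct candidates per iteration, so the obstruction is separate from the cost of rank exploration discussed in [4]. It arises because the Armijo test compares a trial point with the truncated candidate, which allows a successful search to do little more than undo the truncation. By Remark 2.3, adding one retraction-free search from the current iterate to each iteration restores a polynomial bound.

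The lower bound concerns this method in exact arithmetic. It needs very large dimensions and does not predict performance on the completion problems tested in [4]. We have not determined the sharp constant in the exponent of Corollary 4.4, and the exponent $c$ in Theorem 5.2 is large and not optimized. It also remains open whether exponential slowdown can occur when $n$ is proportional to $r$.

## References

[1] N. Boumal, P.-A. Absil, and C. Cartis, *Global rates of convergence for nonconvex optimization on manifolds*, IMA J. Numer. Anal., 39 (2019), pp. 1–33.

[2] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim., 20 (2010), pp. 2833–2852.

[3] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh, *Gradient descent can take exponential time to escape saddle points*, in Advances in Neural Information Processing Systems 30, 2017.

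[4] B. Gao, R. Peng, and Y.-x. Yuan, *First-order methods on bounded-rank tensors converging to stationary points*, arXiv:2503.04523, 2025.

[5] B. Gao, R. Peng, and Y.-x. Yuan, *Low-rank optimization on Tucker tensor varieties*, Math. Program., 214 (2025), pp. 357–407.

[6] P. Jain, A. Tewari, and P. Kar, *On iterative hard thresholding methods for high-dimensional M-estimation*, in Advances in Neural Information Processing Systems 27, 2014.

[7] M. Lapucci and D. Scuppa, *Fully convergent projection-based methods with momentum under nonconvex geometric constraints*, arXiv:2607.22510, 2026.

[8] E. Levin, J. Kileel, and N. Boumal, *Finding stationary points on bounded-rank matrices: a geometric hurdle and a smooth remedy*, Math. Program., 199 (2023), pp. 831–864.

[9] G. Olikier and P.-A. Absil, *An apocalypse-free first-order low-rank optimization algorithm with at most one rank reduction attempt per iteration*, SIAM J. Matrix Anal. Appl., 44 (2023), pp. 1421–1435.

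[10] G. Olikier and P.-A. Absil, *Computing Bouligand stationary points efficiently in low-rank optimization*, arXiv:2409.12298, 2024.

[11] G. Olikier, K. A. Gallivan, and P.-A. Absil, *Low-rank optimization methods based on projected projected-gradient descent that accumulate at Bouligand stationary points*, Math. Oper. Res., 2026, doi:10.1287/moor.2024.0582.

[12] G. Olikier, A. Uschmajew, and B. Vandereycken, *Gauss–Southwell type descent methods for low-rank matrix optimization*, J. Optim. Theory Appl., 206 (2025), article 6.

[13] G. Olikier and I. Waldspurger, *Projected gradient descent accumulates at Bouligand stationary points*, SIAM J. Optim., 35 (2025), pp. 1004–1029.

[14] R. Schneider and A. Uschmajew, *Convergence results for projected line-search methods on varieties of low-rank matrices via Łojasiewicz inequality*, SIAM J. Optim., 25 (2015), pp. 622–646.
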